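# Generalized Adjustment Without a Causal Diagram

Claude

*Autonomous unpublished manuscript*

## Abstract

An adjustment pair recovers a causal effect from a selection-biased study and unbiased data on some covariates, provided that the causal diagram is known. We show that, under faithfulness, the diagram can be replaced by independence tests on the two datasets and a coarse temporal order. Latent confounding is unrestricted, and enrolment may depend on covariates that have no external measurements. We give a polynomial-time algorithm that returns either a pair that is valid in every diagram matching the tests, or a matching diagram in which no pair is valid. For prospective designs, we obtain a complete procedure for arbitrary population effects, whether or not they have an adjustment formula. Finally, we prove that both problems become coNP-hard when the externally measured variables may be caused by the others.

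## Introduction

Much of what is known about treatments comes from studies in which neither the treatment nor the participants were chosen at random. The first defect produces *confounding* and the second produces *selection bias*. An analyst who wants the effect $P(y\mid do(x))$ in the whole population typically holds the study distribution $P(v\mid S=1)$, where $S$ indicates enrolment, and a census $P(t)$ covering some of the covariates.

Correa, Tian, and Bareinboim (2018) determined when the two sources can be combined by adjustment. For a set of covariates $Z$, and a subset $W$ of them recorded in the census, they characterized the diagrams in which

$$P(y\mid do(x))=\sum_z P(y\mid x,z,S=1)\,P(z\setminus w\mid w,S=1)\,P(w).\tag{1}$$

The diagram is the weak point of this method. It must exclude, for instance, a hidden common cause of enrolment and outcome. That is a claim about the outcomes of people who were never studied, and it may seem that no data could support it.

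Sometimes data can. Suppose that the census records distance to the clinic ($T_1$) and age ($T_2$). The study also records a biomarker $U_1$ and the physician's prescribing habit $J$. Unknown to the analyst, the diagram is

$$T_1\to S\leftarrow T_2\to U_1\to Y,\qquad U_1\to X\to Y,\qquad J\to X .$$

Comparing the datasets shows that $T_1$ is related to enrolment given $T_2$. If $U_1$ were also related to enrolment given $T_2$, then conditioning on the common effect $S$ would make $T_1$ and $U_1$ dependent given $T_2$ in the study. They are independent, so $U_1$ is free of selection bias given $T_2$. A similar test clears $Y$, and a test with $J$ excludes residual confounding. Hence (1) holds with $Z=\{T_2,U_1\}$ and $W=\{T_2\}$. Without $T_1$, an edge $U_1\leftrightarrow S$ would change no test, and the effect would not be recoverable.

We call $T_1$ a *witness*. Looking for one census variable that acts as a witness is not enough, as two further examples show. Both also contain $J\to X\to Y$.

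- Let $T_1\to S\leftarrow T_2$, and let $T_j\to U_j\to Y$ for $j=1,2$. Both census variables affect the outcome. Yet $T_2$ clears $U_1$ and $T_1$ clears $U_2$, after which $Y$ can be cleared.
- Let $T_1\to Q\to S\leftarrow T_2$ and $T_1\to Y\leftarrow T_2$. No census variable can clear $Y$. But the tests imply that $Q$ causes enrolment, so $Q$ is a witness although the census does not record it.

This paper determines how far such reasoning can go. Our contributions are:

1. **(Characterization)** When the census variables precede the other covariates and enrolment precedes treatment, we prove that a single pair is valid in all diagrams matching the tests as soon as each of them has some valid pair.

2. **(Algorithm)** We give a polynomial-time algorithm that finds such a pair or returns a matching diagram that has none. Without the order among the covariates, the problem is coNP-hard.

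3. **(Beyond Adjustment)** When enrolment precedes all variables outside the census, we give a procedure for arbitrary effects that is complete among all identification methods.

The proofs are in the appendix.

## Definitions and Related Work

A *diagram* $G$ is an acyclic directed mixed graph (ADMG) on $V\cup\{S\}$ in which $S$ has no children. Bidirected edges stand for latent common causes, and their endpoints are called *siblings*. The census records $T\subset V$, and we write $N=V\setminus T$. Models are structural causal models (Pearl 2000) with finite observed domains and $P(v,S=1)>0$ for all $v$. An effect is *recoverable* in $G$ if it is determined by $P(v\mid S=1)$ and $P(t)$ among the models compatible with $G$.

We write $a\perp b\mid C$ for m-separation. Two graphs are *Markov equivalent* if they have the same separations. $An$ and $Pa$ denote ancestors and parents, and every node is its own ancestor. A set is *ancestral* if it contains its ancestors.

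For an ancestral set $A$, the *district* of $v$ in $A$ is the set of nodes that $v$ reaches by bidirected edges inside $A$. The *family* $F_A(v)$ is that district together with its parents. We write $G+e$ for $G$ with the edge $e$ added, and $G^-$ for $G$ without the edge $X\to Y$.

### Adjustment with a Known Diagram

Bareinboim, Tian, and Pearl (2014) introduced adjustment for both biases. We use the complete criterion of Correa, Tian, and Bareinboim (2018, Theorem 1 and Proposition 3). When $X$ has no child other than $Y$, and $Y$ has no children, it reads as follows.

**Definition 1 (Admissible Pair).** Let $Z\subseteq V\setminus\{X,Y\}$ and $W\subseteq Z\cap T$. The pair $(Z,W)$ is *admissible* in $G$ if both $Y\perp X\mid Z,S$ and $Y\perp S\mid W$ hold in $G^-$.

Equation (1) holds in all models compatible with $G$ exactly when $(Z,W)$ is admissible. Correa, Tian, and Bareinboim (2019) went beyond adjustment, again with a known diagram.

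### Adjustment with an Unknown Diagram

Independence tests determine a Markov equivalence class. Its members are represented by maximal ancestral graphs (MAGs), and the class itself by a partial ancestral graph (PAG).

Without selection, Entner, Hoyer, and Spirtes (2013) gave complete rules for choosing pre-treatment covariates from data. Our treatment of confounding adapts their rule. Zhang (2008b) introduced *visible* edges, whose lack of confounding can be read from a MAG. Perković et al. (2018) characterized adjustment in PAGs, and Jaber, Zhang, and Bareinboim (2019) gave the complete identification algorithm IDP.

The closest result under selection is that of Chen and Mooij (2026). Their algorithm is complete for effects in the *selected* population. Our target is the whole population, so we must also certify the absence of selection bias.

Using an auxiliary variable to test an ignorability assumption is an established idea (de Luna and Johansson 2014; Huber and Kueck 2022), including for missing outcomes (Breunig 2019; Chen, Malinsky, and Bhattacharya 2023). Lemma 1 is its graphical form. What we add is a complete account of which adjustments such tests can justify.

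Related settings use different inputs. Triantafillou and Cooper (2020) combine a selected trial with unbiased observational data. Magliacane et al. (2018) learn across domains under an assumption of no direct change to the outcome. A recent preprint (arXiv:2612.07880) studies transport over equivalence classes of DAGs.

## Certified Adjustment with Partial External Data

We first record what the two datasets can reveal about the diagram.

**Definition 2 (Signature).** The *signature* of $G$ consists of its separations $a\perp b\mid C,S$ with $\{a,b\}\cup C\subseteq V$, and all its separations inside $T\cup\{S\}$. Diagrams with the same signature are *consistent* with one another.

Each of these statements corresponds to a test, and no test requires $P(S=1)$. For instance, $t\perp S\mid C$ with $C\subset T$ corresponds to $P(t\mid c)=P(t\mid c,S=1)$. *Faithfulness* is the assumption that the tests that hold are exactly those in the signature of the true diagram. Statements in the signature are written without naming a diagram.

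Our conclusions rest on the fact that $S$ has no children.

**Lemma 1 (Witness Rule).** Let $s$ be a childless node of an ADMG, and let $s\notin\{a,b\}\cup C$. Then $a\perp b\mid C,s$ if and only if $a\perp b\mid C$ and at least one of $a\perp s\mid C$ and $b\perp s\mid C$ holds. In particular,
$$a\not\perp s\mid C\ \text{ and }\ a\perp b\mid C,s\quad\Longrightarrow\quad b\perp s\mid C .$$

The only causal knowledge that we require is an order among four blocks of variables.

**Definition 3 (Ordered and Prospective Diagrams).** Partition $V$ into $T,U,\{X\},\{Y\}$, where $U$ holds the covariates recorded only in the study. A diagram is *ordered* if no directed edge leads from a block to an earlier block in this list, and $Pa(S)\subseteq T\cup U$. A diagram is *prospective* if $T\cup\{S\}$ is ancestral.

Neither notion restricts bidirected edges. An ordered diagram need not be prospective, because variables in $U$ may cause enrolment. We write $B_G=An_G(S)\cap N$ for the set of such causes.

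**Definition 4 (Certified Pair).** A pair is *certified* for an ordered diagram $G$ if it is admissible in every ordered diagram consistent with $G$.

Under faithfulness and the order of Definition 3, a certified pair satisfies (1) in the true model, even if $G$ itself is causally wrong.

Two variables $a,b$ are *inseparable* if $a\perp b\mid C,S$ holds for no $C$. If $X$ and $Y$ can be separated, then no consistent ordered diagram contains $X\to Y$, and the treatment has no effect. For ordered diagrams we therefore assume that $X$ and $Y$ are inseparable.

Different consistent diagrams may call for different pairs. The next theorem shows that this never prevents certification.

**Theorem 1 (One Pair Suffices).** A certified pair exists if and only if every consistent ordered diagram has an admissible pair.

The proof has two cases. If some consistent ordered diagram is prospective, we construct one that can stand for all consistent ordered diagrams, including those that are not prospective. If there is none, the study supplies its own witnesses.

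**Theorem 2 (Witnesses Outside the Census).** Suppose that no ordered diagram consistent with the ordered diagram $G$ is prospective. Then $q\not\perp S\mid W$ holds in every consistent ordered diagram, for all $q\in B_G$ and all $W\subseteq T$.

**Remark.** Faithfulness is a substantive assumption here. It can fail when the enrolment probability is a product of separate functions of the witness and of a hidden cause, because conditioning on $S=1$ then need not make them dependent. Near such mechanisms the tests will have little power.

## Finding Certified Pairs

For a prospective diagram $G$, the *pooled graph* $\tilde G$ is obtained by adding $S\to n$ for every $n\in N$. It describes a merged dataset in which $N$ is recorded only when $S=1$. Merging datasets in this way follows Mooij, Magliacane, and Claassen (2020). We show in the appendix that two prospective diagrams are consistent exactly when their pooled graphs are Markov equivalent.

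**Proposition 1 (Reference Diagram).** Given an ordered diagram, one can decide in polynomial time whether some consistent ordered diagram is prospective. If so, one can construct such a diagram $R$ for which $\tilde R$ is a MAG, and for which every bidirected edge of $\tilde R$ occurs in the MAG of $\tilde G'$ for every consistent, ordered, prospective $G'$.

Algorithm 1 takes any ordered diagram $G$ that reproduces the tests. It may be the analyst's guess or the result of a search, since it serves only to encode the signature. Ancestors and families in the algorithm are taken in $R$.

---

**Algorithm 1** CertifyPair$(G)$

1. Let $R$ be the reference diagram if it exists. Otherwise let $R=G$.
2. **If** $X\notin Pa(Y)$, **return** Fail$(R)$.
3. Let $M=F_{An(Y,S)}(Y)\setminus\{X,Y,S\}$. Add $m\to Y$ to $R$ for every $m\in M$.
4. **If** $R+(X\leftrightarrow Y)$ is consistent with $G$, **return** Fail$(R+(X\leftrightarrow Y))$.
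5. **For** $b\in\{Y\}\cup(An(M)\cap N)$: **if** $R+(b\leftrightarrow S)$ is consistent with $G$, **return** Fail$(R+(b\leftrightarrow S))$.
6. Let $W=An(M,S)\cap T$. **If** $Y\not\perp S\mid W$ in $R^-$, **return** Fail$(R)$.
7. **Return** $(W\cup M,\;W)$.

---

**Theorem 3 (Correctness and Complexity of CertifyPair).** Algorithm 1 runs in polynomial time. If it returns a pair, that pair is certified. If it fails, it returns a consistent ordered diagram with no admissible pair.

There may be exponentially many consistent diagrams, and they may disagree about which variables cause enrolment. Theorem 3 says that it is enough to inspect one of them and at most $|V|$ single-edge changes to it. Once a pair is certified, the weighting estimator of Correa, Tian, and Bareinboim (2018) applies unchanged.

Several kinds of failure rule out more than adjustment.

**Corollary 4 (Failure of All Methods).** Suppose that Algorithm 1 fails at line 4 or 5, or that it fails at line 6 and $R$ has no bidirected edge between $T$ and $N$. Then the effect is not recoverable in the returned diagram.

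The assumption that $T$ precedes $U$ cannot be dropped without losing tractability.

**Theorem 5 (Hardness Without the Order).** If directed edges from $U$ to $T$ are allowed, it is coNP-hard to decide whether some pair is admissible in every diagram consistent with a given one. It is also coNP-hard to decide whether the effect is recoverable in every such diagram. Both statements hold whether or not the rest of the order is assumed, and even if $S$ is known to have no observed parents.

## Beyond Adjustment

In prospective designs we can treat all effects and all identification methods. In this section $X$ and $Y$ are arbitrary disjoint subsets of $V$, and no order is assumed inside $N$. Mediators and multiple treatments are therefore allowed.

We view the removal of selection bias as an intervention on $S$ in the pooled graph, as is done for missing data by Shpitser, Mohan, and Pearl (2015). To make the order of the blocks part of the equivalence class, we add auxiliary nodes.

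**Definition 5 (Marked Graph).** Given a list of blocks, the *marked graph* $\hat G$ is $\tilde G$ with two new nodes, called *markers*, for each block except the first. Each marker is a parent of every node in its own block and in all later blocks, and has no other edges.

Here the blocks are $T,\{S\},N$. For $0<\varepsilon<\min_t P(t)/P(t\mid S=1)$, define

$$\hat P(v,S=1)=\varepsilon P(v\mid S=1),\qquad \hat P(v,S=0)=\frac{P(t)-\varepsilon P(t\mid S=1)}{|\mathrm{dom}(N)|},\tag{2}$$

and let the markers be independent fair coins. This distribution is computable from the data.

**Theorem 6 (Complete Recovery in Prospective Designs).** For a prospective diagram $G$, the following are equivalent.

(a) $P(y\mid do(x))$ is recoverable in every consistent prospective diagram.

(b) A single formula in $P(v\mid S=1)$ and $P(t)$ equals $P(y\mid do(x))$ in all of them.

(c) IDP identifies the effect of $X\cup\{S\}$ on $Y$ from the PAG of $\hat G$.

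In that case, the formula is the output of IDP evaluated on $\hat P$ at $S=1$.

## Conclusions

Under faithfulness, the validity of generalized adjustment can be established from the study and the census themselves. For ordered diagrams we decide in polynomial time whether this is possible (Theorems 1 and 3). For prospective designs we do so for all effects and all identification methods, though without a claim on running time (Theorem 6). Both results require the census variables to come first, and the problems are coNP-hard without that requirement (Theorem 5).

The results take the outcomes of the tests as given. Our time bound does not include finding a first consistent diagram, and we do not analyse testing errors. We leave two cases open: enrolment caused by the treatment or the outcome, and recovery by methods other than adjustment after failures not covered by Corollary 4, when the design is not known to be prospective.

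## Appendix

### Standard Facts

**(F1) Walks.** Two nodes are connected given $C$ exactly when they are joined by a walk whose colliders all lie in $C$ and whose non-colliders all lie outside $C$. Separation satisfies decomposition, weak union, contraction, intersection and composition (Sadeghi and Lauritzen 2014). Every node of a connecting walk is an ancestor of its endpoints or of $C$. This gives *restriction*: if $A$ is ancestral and contains $a$ and $b$, then $a\perp b\mid C$ implies $a\perp b\mid C\cap A$.

**(F2) Augmentation** (Richardson 2003). The *augmented graph* of an ancestral set $A$ is the undirected graph on $A$ obtained by making each family $F_A(v)$ a clique. We have $a\perp b\mid C$ exactly when $C$ separates $a$ from $b$ in the augmented graph of $An(a,b,C)$, and likewise for sets. Separation in the augmented graph of a larger ancestral set is sufficient.

In particular, $a\perp b\mid A\setminus\{a,b\}$ means that $a$ and $b$ are not adjacent in the augmented graph of $A$. If $a$ has no child in $A$, it means $b\notin F_A(a)$. If neither has a child in $A$, it means that their districts differ.

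**(F3) MAGs** (Richardson and Spirtes 2002). The separations of an ADMG, after marginalizing and conditioning on any nodes, are those of a MAG. Two nodes are adjacent in it exactly when no set separates them. If nothing is marginalized or conditioned on, then:

- the MAG has the same ancestor relation as the ADMG;
- an edge has an arrowhead at $v$ exactly when $v$ is not an ancestor of the other end;
- nonadjacent nodes are separated by their other ancestors.

**(F4) Equivalence** (Spirtes and Richardson 1997; Ali, Richardson, and Spirtes 2009). Two MAGs are Markov equivalent exactly when they have the same adjacencies, the same unshielded colliders, and the same colliders on paths that are discriminating in both. In the last two cases, the node in question is a collider exactly when it is absent from any given separator of the endpoints.

It follows that two MAGs with the same adjacencies are equivalent whenever the separations of one are contained in those of the other. MAGs can be constructed and compared in polynomial time (see also Hu and Evans 2020), so consistency can be tested in polynomial time.

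**(F5) PAGs** (Zhang and Spirtes 2005; Zhang 2008a). Suppose we are given the adjacencies of a MAG without undirected edges and one separator for each nonadjacent pair. The orientation rules R0–R4 find, in polynomial time, all arrowheads shared by its equivalence class. Turn each edge $\circ\!\!\to$ into $\to$, and orient the edges $\circ\!-\!\circ$ acyclically without unshielded colliders. The result is a MAG of the class whose bidirected edges are shared by the whole class.

If the PAG contains $a\leftrightarrow b$, then it has no possibly directed path from $a$ to $b$ (Maathuis and Colombo 2015, Lemma 7.5).

**(F6) IDP** (Jaber, Zhang, and Bareinboim 2019). Given the PAG of an ADMG, IDP either returns an expression for the effect that is valid throughout the equivalence class, or fails. The expression is built from sums, products and quotients of observed probabilities. If IDP fails, the effect is not identifiable in some ADMG of the class.

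### Witnesses

**Proof of Lemma 1.** Every interior occurrence of $s$ on a walk is a collider. So a walk connecting $a$ and $b$ given $C\cup\{s\}$ either avoids $s$, or has initial and final segments that connect $a$ and $b$ to $s$ given $C$. Conversely, a walk that connects $a$ and $b$ given $C$ avoids $s$, and two connecting walks to $s$ can be joined there. ∎

Call $v\in V$ *inert* if, whenever $a\perp a'\mid C,S$ and $v\notin C\cup\{a,a'\}$, we have $v\perp a\mid C,S$ or $v\perp a'\mid C,S$. This property depends only on the signature.

**Lemma 2.** Let $G$ and $G'$ be consistent ordered diagrams.

(a) Let $q\in B_G$ and $C\subseteq V\setminus B_G$. Then $q\not\perp S\mid C$ in $G$. For $v\notin C\cup\{q\}$, we have $v\perp S\mid C$ in $G$ if and only if $v\perp q\mid C,S$.

(b) Let $v$ be $S$ or an inert node. If $a\perp a'\mid C,S$, then $C\cup\{S\}$ separates $a$ from $a'$ in the augmented graph of $An_G(a,a',C,S,v)$. Consequently, every ancestor of $v$ in $V$ is inert.

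(c) Let $q\in B_G$ and $b\in An_{G'}(q)\cap N$. Then $b$ is inert, and for all $t\in T$ and $C\subseteq T\setminus\{t\}$,
$$t\perp S\mid C\iff t\perp b\mid C,S.\tag{3}$$

*Proof.* (a) Since $T$ is ancestral, a directed path from $q$ to $S$ runs through $B_G$. It connects $q$ to $S$, and it extends any connecting walk that ends at $q$. Now apply Lemma 1.

(b) The first claim is (F2) if $v\in C\cup\{a,a',S\}$. Otherwise inertness and composition give, say, $a\perp\{a',v\}\mid C,S$, and (F2) applies again. Every ancestor of $v$ lies in this augmented graph. If it is outside $C\cup\{a,a',S\}$, it is therefore separated there from $a$ or from $a'$.

(c) By (b), $q$ is inert, and hence so is $b$. By (a), (3) holds with $q$ in place of $b$. If $b\neq q$, a directed path in $G'$ leads from $b$ to $q$ inside $N$. Extending walks along it shows that $t\perp q\mid C,S$ implies $t\perp b\mid C,S$. The converse follows from $b\not\perp q\mid C,S$ and the inertness of $q$. ∎

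### Proof for Theorem 2

Suppose that $q\in B_G$, and that $q\perp S\mid W$ in a consistent ordered diagram $G'$ that is not prospective, for some $W\subseteq T$. We construct a consistent, ordered, prospective diagram $H$. Write $B=B_G$. Ancestors and families refer to $G$ unless stated otherwise.

*Step 1: a stand-in for $S$.* Pick $q'\in B_{G'}$. Lemma 2(a) in $G'$ gives $q\ne q'$ and $q\perp q'\mid W,S$. The same lemma in $G$ then gives $q'\perp S\mid W$ in $G$.

Choose $c\in An(q')\cap N$ with no parent in $N$. Then $c\perp S\mid W$ in $G$ as well. By Lemma 2(a), both $q'$ and $c$ lie outside $B$ and are separated from every node of $B$ given $W\cup\{S\}$. Using Lemma 2(a) once more in $G'$, we conclude that

$$B\cap An_{G'}(T,S,c)=\emptyset.\tag{4}$$

By Lemma 2(c), $c$ is inert and satisfies (3). Let $A_0=An(S,c)\setminus\{S,c\}$ and $T_0=A_0\cap T$. Then $A_0=T_0\cup B$, and this set is ancestral.

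*Step 2: the construction.* On $T\cup\{S\}$, let $H$ be the latent projection of $G$. It agrees with $G$ on $T$. Join each inseparable pair that meets $N$ by one edge, as follows.

1. Two nodes of $B$ are joined from earlier to later in a fixed topological order of $G'$.
2. For $t\in T$ and $b\in B$, use $t\to b$ if $t\in T_0$, and $t\leftrightarrow b$ otherwise.
3. For a pair that meets $N\setminus B$, use $u\to u'$ if $u\in A_0\cup An(u')$. Use a bidirected edge if neither direction applies.

Directed edges of type 3 end in $N\setminus B$. Listing $T$, then $B$, then $N\setminus B$ shows that $H$ is acyclic. It is ordered and prospective, and it has the same separations as $G$ inside $T\cup\{S\}$.

Every pair that is inseparable in $G$ is inseparable in $H$. This holds by construction if the pair meets $N$, and by restriction if it lies in $T$. By (F4), it remains to show that each separation $a\perp a'\mid C,S$ of $G$ holds in $H$.

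By Lemma 2(b), such a separation holds in the augmented graph of $A=An(a,a',C,S,c)$. The set $A$ is also ancestral in $H$. So it suffices to show that each family of $H$ in $A$, with $S$ removed, is a clique of that augmented graph.

*Step 3: two claims.*

**Claim 1.** Any two nodes $p,p'$ with arrowheads into the same $b\in B$ in $H$ are inseparable.

Each of them lies in $T$ or precedes $b$ in $G'$. So (4) gives $b\notin An_{G'}(p,p',S)$. If $p$ and $p'$ could be separated, restriction in $G'$ would give a separator without $b$. Since $b$ is inert, it could then be separated from $p$ or $p'$, a contradiction.

**Claim 2.** Let $E$ be ancestral with $T_0\subseteq E\subseteq T\cap A$, and let $t\in E$ satisfy $t\not\perp S\mid E\setminus\{t\}$. Then $t\in F_A(c)$. If in addition $t\notin T_0$ and $E=T_0\cup An(t)$, then $t$ lies in the district of $c$ in $A$.

The set $E'=E\cup B\cup\{S,c\}$ is ancestral, and $c$ has no child in it. If $t\notin F_{E'}(c)$, then $t\perp c\mid E\setminus\{t\},B,S$. By (4) and restriction in $G'$ we may drop $B$, which contradicts (3). Under the additional hypothesis, $t$ has no child in $E'$, so it lies in the district itself.

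*Step 4: the families of $H$.* Call each bidirected component of $H$ on $A\setminus(B\cup\{S\})$ a *piece*. Apply (F2) to the inseparable pairs of type 3. It shows that each piece lies in one district of $G$ in $A$, and that its parents in $H$ lie in the family of that district. This settles the districts of $H$ that avoid $B\cup\{S\}$.

If $b\in B$ has no sibling of $H$ in $A$, its family is pairwise inseparable by Claim 1, and so is a clique.

We show that every remaining family lies in $F_A(c)\cup\{S\}$. Each piece of such a district is attached by a bidirected edge to $B$ or to $S$.

- Suppose that $t\leftrightarrow b$ in $H$, with $t\in A$ and $b\in B$. Then $t\in T\setminus T_0$. By Lemma 2(a), no subset of $T$ separates $t$ from $S$. Claim 2 places $t$, and hence its piece, in the district of $c$. By Claim 1, $b$ and its parents in $H$ are inseparable from $t$. They lie in $A_0$, so they are not descendants of $t$. By (F2), they belong to $F_A(t)=F_A(c)$.
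- Consider the parents of $S$ in $H$, the pieces inside $T_0$ that are attached to $S$, and the parents of those pieces. Each such node $t$ satisfies $t\not\perp S\mid T_0\setminus\{t\}$. Claim 2 places it in $F_A(c)$.
- Suppose that a piece attached to $S$ is not contained in $T_0$. Follow a bidirected path in it from $S$ to the first node $t\notin T_0$. Bidirected edges of type 3 avoid $A_0\cup\{S\}$, so $t\in T$. The path shows that $t\not\perp S\mid E\setminus\{t\}$ for $E=T_0\cup An(t)$. Claim 2 places $t$, and hence the piece, in the district of $c$.

Thus $H$ is consistent with $G$. ∎

### The Reference Diagram

**Lemma 3.** Let $A$ be an ancestral set of an ADMG $H$, and let $s\in A$ be childless. Form $H^+$ by adding $s\to v$ for every $v\notin A$. The separations of $H^+$ inside $A$, and those that condition on $s$, are the same as in $H$. They determine all other separations of $H^+$, by rules that do not depend on $H$.

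*Proof.* The first assertion follows from (F1). Now work in $H^+$, and let $s\notin C$. A node outside $A$ is never separated from $s$. For $v\in A$ we claim that

$$v\perp s\mid C\iff v\perp s\mid C\cap A\ \text{ and }\ v\perp C\setminus A\mid C\cap A,s .$$

The right side says that $v\perp\{s\}\cup(C\setminus A)\mid C\cap A$, and it implies the left side by weak union.

If the right side fails, take a walk from $v$ that is connecting given $C\cap A$, and stop it at its first node in $\{s\}\cup(C\setminus A)$. The walk can leave $A$ only through an arrowhead, and afterwards it can only follow directed edges forward. So if it stops at $u\in C\setminus A$, it can be continued by $u\leftarrow s$ with $u$ a collider. In either case $v\not\perp s\mid C$.

Finally, suppose that $\{v,v'\}\cup C$ avoids $s$ and is not contained in $A$. Then $s$ is an ancestor of this set. By (F2) and contraction, $v\perp v'\mid C$ holds exactly when $v\perp v'\mid C,s$ and one of $v,v'$ is separated from $s$ given $C$. ∎

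**Lemma 4.** Consider prospective diagrams that respect a given list of blocks beginning with $T,\{S\}$.

(a) Two of them are consistent exactly when their pooled graphs are Markov equivalent. In that case their marked graphs are also equivalent.

(b) In any ADMG equivalent to a marked graph, no directed edge leads to an earlier block, and the markers have no parents.

*Proof.* For (a), apply Lemma 3 with $s=S$. Then apply it to each marker in turn, first added as an isolated node.

For (b), given the empty set, a marker is connected to every node of its own and later blocks. It is separated from all other nodes, including the other markers. An edge from a later block to an earlier one would extend a connecting walk and violate this. A parent of a marker would have to lie in the marker's own or a later block. It would then connect the two markers of that block. ∎

**Proof of Proposition 1.** Use the blocks $T,\{S\},U,\{X\},\{Y\}$. Suppose that a consistent, ordered, prospective $G'$ exists. The adjacencies and separators of the MAG of $\hat G'$ can be computed from the input diagram:

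- Pairs inside $T\cup\{S\}$ are settled by the separations inside that set.
- Pairs in $V$ that meet $N$ are settled by the separations given $S$.
- $S$ is adjacent to every node of $N$.
- Each marker is adjacent to its children, and is separated from every other node by the empty set.

In the first two cases we add all markers to the separator.

Apply (F5). The resulting MAG respects the blocks by Lemma 4(b). The edges at markers, and those between $S$ and $N$, are directed in the MAG of $\hat G'$. So they are not bidirected in the result, and they keep their direction. The result is therefore $\hat R$ for an ordered prospective diagram $R$.

Conditioning on the markers shows that $\tilde R$ is equivalent to $\tilde G'$, so $R$ is consistent with the input. The claim about bidirected edges follows from (F5) and Lemma 4(a).

To decide whether $G'$ exists, run this construction and test whether it yields a consistent, ordered, prospective diagram. ∎

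We record one more property of the construction. For $b\in N$, let $\Pi_b$ be the set of nodes of $V\cup\{S\}$ that have a possibly directed path to $b$ in the PAG of $\hat R$. This set is ancestral in $\tilde R$ and in every $\tilde G'$. By (F5), it contains no sibling of $b$ in $\tilde R$.

### Proof for Theorems 1 and 3

#### Claims and lemmas

In Lemmas 5–7, $R$ is the reference diagram and $L=\tilde R$. All diagrams in this subsection are ordered.

**Lemma 5.** Let $b\in N$, and suppose that $R+(b\leftrightarrow S)$ is not consistent with $R$. Then $b\perp S\mid C$ holds in every consistent prospective $G'$ whenever $Pa_R(b)\subseteq C\subseteq An_R(b,S)\setminus\{b,S\}$.

*Proof.* We first show that $L$ contains a path

$$i\ast\!\!\to c_1\leftrightarrow\cdots\leftrightarrow c_k=S,\qquad k\ge1,\tag{5}$$

where each $c_j$ is a parent of $b$, and $i\neq b$ is not adjacent to $b$. Here $\ast\!\!\to$ denotes a directed or bidirected edge. In the terms of Zhang (2008b), this says that $S\to b$ is visible.

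Suppose there is no such path. Let $A\ni b$ be ancestral in $L$, and let $v\in F_A(S)$ with $v\ne S$. There is a path $v=v_0\ast\!\!\to v_1\leftrightarrow\cdots\leftrightarrow v_m=S$ in $A$.

If all its nodes are parents of $b$, then $v\in F_A(b)$. Otherwise let $v_j$ be the last node that is not. Since $v_j\ast\!\!\to v_{j+1}\to b$ and $L$ is a MAG, $v_j$ is not a descendant of $b$. It is adjacent to $b$ by assumption, so $v_j\leftrightarrow b$. Again $v\in F_A(b)$.

Thus $F_A(S)\subseteq F_A(b)$, and adding $b\leftrightarrow S$ changes no augmented graph of $L$. By Lemma 4(a), this contradicts the hypothesis.

Take a shortest path of the form (5). Its bidirected edges occur in the MAG of $\tilde G'$. The arrowhead at $c_1$ occurs there too when the first edge is $i\to c_1$:

- If $k=1$, then $i\in T$, which is not a descendant of $S$.
- If $k>1$, an edge between $i$ and $c_2$ would have an arrowhead at $c_2$ and would shorten the path. So $c_1$ is an unshielded collider.

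Let $A=An_L(i,b)$ and $D=A\setminus\{i,b,S\}$. By (F3), $i\perp b\mid D,S$. Applying (F2) and (F3) to each edge of (5) places $i$ in the family of $S$ in $An_{G'}(i,D,S)$. Hence $i\not\perp S\mid D$ in $G'$. The witness rule and restriction now give

$$b\perp S\mid D\cap\Pi_b\quad\text{in }G'.$$

In $L$, the node $b$ has neither children nor siblings in the ancestral set $A\cap\Pi_b$. With $D'=(D\cap\Pi_b)\setminus Pa_R(b)$, the signature therefore contains $b\perp D'\mid Pa_R(b),S$. Intersection gives $b\perp D'\cup\{S\}\mid Pa_R(b)$ in $G'$. Since $An_R(b,S)\subseteq A\cap\Pi_b$, weak union finishes the proof. ∎

**Lemma 6.** Let $A\ni S$ be ancestral in $R$, and suppose that each $b\in A\cap N$ satisfies the hypothesis of Lemma 5. If $A\cap N\perp S\mid A\cap T$ holds in $R$, then it holds in every consistent prospective $G'$.

*Proof.* Children and districts refer to $R$. We prove the following by induction on $|A'|$. If $A'\subseteq A$ is ancestral and contains $S$, and $a\in A'$ is childless in $A'$ and outside the district of $S$ in $A'$, then $a\perp S\mid A'\setminus\{a,S\}$ in $G'$.

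Suppose first that $a$ and $S$ are the only childless nodes of $A'$, so that $A'=An_R(a,S)$. If $a\in T$, the statement belongs to the signature. If $a\in N$, it is Lemma 5.

Otherwise let $a'$ be a third childless node, and put $C=A'\setminus\{a,a',S\}$. By induction, $a\perp S\mid C$ in $G'$.

- If $a'$ is outside the district of $a$, the signature contains $a\perp a'\mid C,S$. Contraction gives $a\perp\{a',S\}\mid C$ in $G'$.
- If $a'$ is in the district of $a$, it is outside that of $S$. By induction, $a'\perp S\mid C$ in $G'$. Composition gives $\{a,a'\}\perp S\mid C$.

In both cases, weak union completes the induction.

By hypothesis, the district of $S$ in $A$ avoids $N$. List $A\cap N$ topologically as $b_1,b_2,\dots$. The statement just proved gives $b_j\perp S\mid A\cap T,b_1,\dots,b_{j-1}$ in $G'$ for every $j$. Now apply contraction. ∎

The next lemma lets prospective diagrams stand for the others.

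**Lemma 7.** Let $G'$ be consistent with $R$, and let $q\in B_{G'}$. There are a node $b\in An_R(q)\cap N$ and a consistent prospective diagram $R'\supseteq R+(b\leftrightarrow S)$ with the following property. If $b\notin C\cup\{v\}$ and $v\perp S\mid C$ in $R'$, then $v\perp b\mid C,S$.

*Proof.* Choose $b\in An_R(q)\cap N$ with no parent in $N$. By Lemma 2, $b$ and its parents are inert, and (3) holds.

*Every edge of $R$ at $S$ has a copy at $b$.* Let $t$ be adjacent to $S$ in $R$, so that $t\in T$. No subset of $T$ separates $t$ from $S$. Since $An_L(t,b)\subseteq T\cup\{S,b\}$, (3) and (F3) show that $t$ is adjacent to $b$. If $t\to S$, then $t$ is an ancestor of $b$ in $L$, so $t\to b$.

It remains to exclude $t\leftrightarrow S$ together with $t\to b$. We show that $R+(t\to S)$ would then be consistent with $R$. This contradicts Proposition 1, because the MAG of its pooled graph lacks $t\leftrightarrow S$.

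The new edge affects connections given $C$ only if $t\notin C$. A node that it newly connects to $S$ is equal or connected to $t$, and hence is connected to $b$. By (3), no separation $v\perp S\mid C$ inside $T\cup\{S\}$ is lost.

Next suppose that a separation $a\perp a'\mid C,S$ is lost. By Lemma 1, both $a$ and $a'$ are connected to $S$ given $C$ in the new diagram. Because of the edge $t\leftrightarrow S$, each is then equal or connected to $t$ given $C\cup\{S\}$ in $R$. This contradicts the separation itself or the inertness of $t$.

*Construction of $R'$.* Add $b\leftrightarrow S$ to $R$, and give $S$ all the parents and siblings of $b$. By the preceding argument, these are all the edges at $S$ in $R'$. Changing the last edge of a walk shows the following.

- If $b\notin C$, a node is connected to $S$ given $C$ in $R'$ exactly when it is equal or connected to $b$ given $C$.
- If $b\in C$, a node connected to $S$ given $C$ in $R'$ has a connecting walk that ends with an arrowhead at $b$.

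The first point and Lemma 1 give the asserted property in $R'$. Together with (3), they also show that $R'$ loses no separation $t\perp S\mid C$ inside $T\cup\{S\}$.

If $R'$ lost a separation $a\perp a'\mid C,S$, both nodes would be connected to $S$ given $C$. For $b\notin C$, this contradicts the separation itself or the inertness of $b$. For $b\in C$, the two walks join at the collider $b$, so $a$ and $a'$ were already connected in $R$. Hence $R'$ is consistent with $R$. ∎

The last lemma deals with confounding.

**Lemma 8.** Let $H$ be an ordered diagram containing $X\to Y$, and suppose that $H+(X\leftrightarrow Y)$ is not consistent with $H$. Put $A_1=An_H(Y,S)$, and let
$$F_{A_1}(Y)\setminus\{X,Y,S\}\subseteq Z\subseteq A_1\setminus\{X,Y,S\}.$$
Then $Y\perp X\mid Z,S$ holds in $G'^-$ for every consistent $G'$.

*Proof.* Families and districts refer to $H$. There are an ancestral set $A\supseteq A_1$ and a node $i\in F_A(X)\setminus(F_A(Y)\cup\{S\})$. Otherwise the new edge would change no separation given $S$, by (F2). It cannot change separations inside $T\cup\{S\}$, since $Y$ is childless.

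Thus $X$ and $Y$ lie in different districts of $A$. With $C=A\setminus\{i,X,Y,S\}$, (F2) gives
$$i\not\perp X\mid C,S\qquad\text{and}\qquad i\perp Y\mid C,X,S.$$
Both statements hold in $G'^-$, where $X$ is childless. The witness rule with $s=X$, followed by contraction and weak union, gives

$$Y\perp X\mid A\setminus\{X,Y\}\quad\text{in }G'^-.\tag{6}$$

If $A\ne A_1$, choose $a\in A\setminus A_1$ with no child in $A$.

- If $a$ is outside the district of $Y$, the signature contains $a\perp Y\mid A\setminus\{a,Y\}$. Intersection gives (6) for $A\setminus\{a\}$.
- Otherwise $a$ is outside the district of $X$, and the signature contains $a\perp X\mid A\setminus\{a,X,Y\}$. Contraction gives (6) for $A\setminus\{a\}$.

Repeating this step gives (6) for $A_1$. The signature also contains $Y\perp A_1\setminus(Z\cup\{X,Y,S\})\mid Z,X,S$. Intersection finishes the proof. ∎

#### Theorems' proofs

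**Proof of Theorem 3.** The running time follows from Proposition 1 and (F4).

Line 3 preserves the signature. Among the ancestral sets that contain $S$, it changes neither the sets nor their families, and $Y$ remains childless. If $R$ is the reference diagram, line 3 adds nothing, because $Y$ has no sibling among its ancestors in the MAG $\tilde R$.

*Failure.* We check that the returned diagram has no admissible pair.

- At line 2, $R^-=R$, and $X$ and $Y$ are inseparable.
- At line 4, the edge $X\leftrightarrow Y$ cannot be blocked.
- At line 5, the path $S\leftrightarrow b\to\cdots\to Y$ avoids $T\cup\{X\}$, so no subset of $T$ blocks it.
- At line 6, $W=An_{R^-}(Y,S)\cap T$. By restriction and (F2), if any subset of $T$ separated $Y$ from $S$ in $R^-$, then $W$ would.

*Success.* Let $Z=W\cup M$, and let $G'$ be any consistent ordered diagram. Lemma 8 gives the first condition of Definition 1. For the second, it suffices to prove that

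$$M\cap N\perp S\mid W\qquad\text{and}\qquad Y\perp S\mid Z,X\qquad\text{in }G'.\tag{7}$$

Indeed, both statements then hold in $G'^-$. There $X$ is childless, so restriction removes it, and contraction gives $Y\perp S\mid W$.

Every node of $An_R(M)\cap N$ has a directed path to $Y$ in $R^-$ that avoids $T$. Passing line 6 therefore implies

$$An_R(M)\cap N\perp S\mid W\quad\text{in }R.\tag{8}$$

*Case 1: $R$ is the reference diagram and $G'$ is prospective.* The first part of (7) follows from (8) and Lemma 6 with $A=An_R(M,S)$. The second part is Lemma 5 with $b=Y$.

*Case 2: $R$ is the reference diagram and $G'$ is not prospective.* Take any $q\in B_{G'}$, and let $b$ and $R'$ be as in Lemma 7. By Case 1, (7) holds in $R'$.

Since $R'$ contains $b\leftrightarrow S$, no descendant of $b$ lies in $M$. The directed path from $b$ to $q$ in $R$ runs inside $U$, so it avoids $Z\cup\{X,Y\}$. As $q$ was arbitrary, $B_{G'}$ is disjoint from $Z\cup\{X\}$.

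Let $(v,C)$ be either $(m,W)$ with $m\in M\cap N$, or $(Y,Z\cup\{X\})$. Lemma 7 gives $v\perp b\mid C,S$. If $q\ne b$, then $q\not\perp b\mid C,S$, and the inertness of $q$ gives $v\perp q\mid C,S$. Lemma 2(a) now yields $v\perp S\mid C$ in $G'$. This is (7).

*Case 3: no consistent ordered diagram is prospective.* Take $q\in B_R$. By (8) and Lemma 2(a), we have $q\notin M$ and $M\cap N\perp q\mid W,S$. Since $q\in An_R(Y,S)$ lies outside the family of $Y$ in that set, we also have $Y\perp q\mid Z,X,S$.

By Theorem 2, $q\not\perp S\mid W$ in $G'$. The witness rule gives the first part of (7). Contraction then shows that $q\not\perp S\mid Z$ in $G'$, and restriction shows that $q\not\perp S\mid Z,X$. A second use of the witness rule gives the second part of (7). ∎

**Proof of Theorem 1.** A certified pair is admissible in every consistent ordered diagram. Conversely, if every such diagram has an admissible pair, then Algorithm 1 cannot fail, so it returns a certified pair. ∎

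### Non-Recoverability and Hardness

**Lemma 9.** If a collider-free path between $Y$ and $S$ avoids $T\cup\{X\}$, then the effect is not recoverable.

*Proof.* Replace the bidirected edge of the path, if there is one, by a latent node. List the nodes other than $S$ as $Y=v_0,\dots,v_k$. Any Markov chain on these nodes can be generated outward from the source of the path.

Take two positive binary chains in which each $v_{j-1}$ equals $v_j$ with probability $3/4$ given $v_j$, and which differ in the law of $v_k$. In each model, select with probability proportional to $1/P(v_k)$, and make all other variables independent fair coins. The two models agree on $P(v\mid S=1)$ and $P(t)$. They differ on $P(y\mid do(x))=P(y)$. ∎

**Proof of Corollary 4.** At line 4, the diagram contains both $X\to Y$ and $X\leftrightarrow Y$. The effect is then not identifiable even without selection (Pearl 2000). At line 5, Lemma 9 applies directly.

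At line 6, take a walk from $Y$ to $S$ in $R^-$ that is connecting given $W$. It lies in $An_{R^-}(Y,S)$, which excludes $X$ and meets $T$ only in $W$. It could first enter $T$ only at the tail of a directed edge, where it would be blocked. So it avoids $T$ and has no colliders, and Lemma 9 applies. ∎

**Proof of Theorem 5.** We reduce from the NP-complete problem Multicolored Clique. Given a graph $\Gamma$ with vertex classes $V_1,\dots,V_k$, it asks for a clique with one vertex in each class.

Add a new vertex $p_j$ to each class, and put $V_j^+=V_j\cup\{p_j\}$. Let $T=\{t_1,\dots,t_k\}$. The diagram $G$ has the following edges:

- a bidirected edge for each edge of $\Gamma$ and for each pair $p_i,p_j$;
- $u\to t_j$ for every $u\in V_j^+$;
- $p_j\leftrightarrow S$ for every $j$;
- $u\leftrightarrow Y$ for every vertex $u$ of $\Gamma$;
- $I_1\to X\leftarrow I_2$ and $X\to Y$, where $I_1,I_2$ are two further covariates.

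*Suppose that $\Gamma$ has a multicolored clique $K$.* Replace the edges at $S$ by $v\leftrightarrow S$ for $v\in K\cup\{Y\}$. In both diagrams, $S$ has no parents and its siblings form a bidirected clique. So conditioning on $S$ changes no separation. In both, each $t_j$ is connected to $S$ given any set of other census variables. The two diagrams are therefore consistent. By Lemma 9, the effect is not recoverable in the new one, and no pair is admissible there.

*Suppose that $\Gamma$ has no multicolored clique.* We show that $(\emptyset,\emptyset)$ is admissible in every consistent diagram $G'$.

We have $I_1\perp I_2\mid S$, while both nodes are inseparable from $X$. So $X\notin An_{G'}(I_1,I_2,S)$ by (F2). Every other node except $Y$ is separated from $X$ given $S$, and so is not a descendant of $X$. We also have $I_1\perp Y\mid X,S$ and $I_1\not\perp Y\mid S$, so restriction makes $X$ an ancestor of $Y$. Thus $Y$ is the only child of $X$ and is itself childless. The witness rule in $G'^-$, with $s=X$ and witness $I_1$, gives $Y\perp X\mid S$.

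Now suppose that $Y\not\perp S$ in $G'$. The signature gives $t_j\not\perp S$ and $t_j\perp Y\mid V_j^+,S$. If $V_j^+\perp S$ held in $G'$, contraction would show that both $t_j$ and $Y$ are connected to $S$ given $V_j^+$. This contradicts Lemma 1. So each $V_j^+$ contains a node $u_j$ with $u_j\not\perp S$ in $G'$.

By Lemma 1, any two of $Y,u_1,\dots,u_k$ are connected given $S$. In $G$, this happens only when they are joined by a bidirected edge. No $p_j$ is joined to $Y$, so the nodes $u_j$ form a multicolored clique of $\Gamma$, a contradiction. Hence $Y\perp S$ in $G'$, and so also in $G'^-$.

The two diagrams constructed above respect the rest of the order and give $S$ no observed parents. The argument for $G'$ assumed neither property. This proves all the stated variants. ∎

### Proof for Theorem 6

Clearly (b) implies (a).

*(c) implies (b).* Take a model compatible with a consistent prospective diagram $G'$. Discarding selected units at random leaves the data unchanged. So we may take $P(S=1)=\varepsilon$ for any sufficiently small $\varepsilon$.

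Modify each mechanism in $N$ to output independent uniform noise when $S=0$. Add the markers as independent coins that no mechanism uses. The new model is compatible with $\hat G'$, which is equivalent to $\hat G$ by Lemma 4(a). Its distribution is (2), and

$$\hat P(y\mid do(x,S=1))=P(y\mid do(x)).$$

By (F6), the output of IDP equals the effect for all small $\varepsilon$. This output is a rational function of $\varepsilon$ whose denominators are positive whenever $\hat P$ is positive. It therefore has the same value throughout the stated range.

*(a) implies (c).* Suppose that IDP fails. By (F6), there are an ADMG $D$ equivalent to $\hat G$ and two positive models for $D$ that agree observationally but differ on $P(y\mid do(x,s))$ for some values $x,y,s$.

By Lemma 4(b), the markers have no parents in $D$, so interventions do not affect their law. The two models therefore still differ on this effect after conditioning on some value of the markers.

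This conditioning changes only the law of the exogenous variables, and distinct markers share none of them. The conditioned models are thus compatible with the graph $D'$ obtained by joining the siblings of each marker with bidirected edges and deleting the markers. The separations of $D'$ are those of $D$ given the markers. So $D'$ is equivalent to $\tilde G$, and it respects the blocks.

Delete the edges out of $S$ from $D'$. This preserves the separations inside $T\cup\{S\}$ and those given $S$. The result is a prospective diagram $G'$ consistent with $G$.

In both conditioned models, replace the argument $S$ of every mechanism by the constant $s$, and select the units with $S=s$. The resulting models are compatible with $G'$. They have the same census distribution and the same positive study distribution. Their values of $P(y\mid do(x))$ are the former values of $P(y\mid do(x,s))$, which differ. Hence the effect is not recoverable in $G'$. ∎
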